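# Lasso formulation of the minimum-cost flow problem: random vertex masses make LARS strongly polynomial

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dong, Taghvaei and Georgiou showed that least angle regression (LARS), applied to a lasso formulation of the shortest path problem, reproduces the bi-directional Dijkstra algorithm. We study the same formulation for arbitrary supplies and demands, that is, for uncapacitated minimum-cost flow with nonnegative weights. The squared residual at each vertex is divided by an independent random mass, uniform on $[1,2]$. This leaves the flow problem unchanged. We prove that on every undirected graph with $n$ vertices and $m$ edges, the residual path then has $O(mn^6\log^2 n)$ breakpoints in expectation, whatever the weights and supplies. For directed graphs the bound is $O(m^2(m+n)n^4\log^2 n)$. Consequently LARS, with symbolic tie-breaking, gives an exact randomized strongly polynomial algorithm for minimum-cost flow. In contrast, every fixed choice of masses has an instance with an exponentially long path. If one redundant row of the incidence matrix is deleted, the path can be exponentially long for all masses in $[1,2]$ at once.

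## I. Introduction

Shortest paths, assignment and discrete optimal transport are all instances of the minimum-cost flow problem [1]. Dong, Taghvaei and Georgiou [2], [3] wrote the first of these as a lasso problem [4] whose design is a weighted incidence matrix. They showed that, when shortest paths from the two terminals are unique, the LARS algorithm [5] grows the two trees of the bi-directional Dijkstra algorithm and never removes an edge. A general-purpose regression method thus solves a combinatorial problem exactly, in a number of steps bounded by the size of the graph alone.

We ask whether this extends to the whole minimum-cost flow problem. With several sources and sinks, edges leave and re-enter the active set, and the induction in [2] no longer applies. We show that the conclusion nevertheless survives if the rows of the regression are rescaled once, at random. There are two contributions.

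(i) For every graph, all nonnegative weights and all supplies, random row scaling makes the expected number of breakpoints polynomial in the size of the graph (Theorem 2). The bound covers the entire regularization path and contains no condition number or bit length. Row scaling changes the intermediate solutions but not the limiting flow problem, so LARS ends at an exact optimum of the given instance (Theorem 3).

(ii) Both the randomness and the full incidence matrix are needed (Theorem 7). In particular, (i) is false for general totally unimodular matrices.

For general designs, Mairal and Yu [6] showed that the lasso path can be exponentially long. Li and Singer [7] and Sharma [8] proved polynomial bounds after Gaussian noise is added to every entry of the design. Such noise destroys the graph structure and changes the problem being solved. The smoothed analysis of successive shortest paths by Brunsch et al. [9] also changes the problem, by perturbing the costs. Chapel et al. [10] gave a LARS-type algorithm for quadratically penalized optimal transport, which is the bipartite case of our formulation with unit masses, and studied its total running time empirically. We know of no earlier polynomial bound for LARS on arbitrary unperturbed flow instances.

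The closest techniques come from the shadow simplex method and from smoothed analysis. Dadush and Hähnle [11] count the walls of a normal fan met by randomly shifted segments, and reach an exact optimum by recursing on facets. We also count walls, but ours are curved, and the noise at a vertex vanishes when its residual does. Reconstructing a solution from all but a few random parameters is a central idea in [9]. Our main new step is a reconstruction from all but two masses, proved by a maximum principle.

Strongly polynomial flow algorithms go back to Tardos [12], and Orlin's algorithm [13] has a far better bound than ours. The point here is that the lasso homotopy achieves strong polynomiality with no scaling phases, contractions or recursion.

Section II fixes notation. Section III gives the formulation and the main results. Section IV describes the solution path and the algorithm, and Section V counts the breakpoints. Section VI contains the exponential examples.

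## II. Preliminaries

### A. Graph notation

Let $\mathcal G$ be a directed graph on $\mathcal V=\{1,\dots,n\}$, $n\ge2$, with $m\ge1$ arcs and weights $w_e\ge0$. There are no loops or parallel arcs, but opposite arcs are allowed. The column of the incidence matrix $D$ for $e=(a,b)$ has $+1$ in row $a$ and $-1$ in row $b$. An undirected graph is treated by replacing each edge with two opposite arcs of equal weight. The resulting factor of two in $m$ is absorbed in the constants.

Cycles, forests and components are understood without regard to orientation. Two opposite arcs form a cycle, and isolated vertices count as components of a forest. The *signed length* of a cycle is the weight of its forward arcs minus that of its backward arcs.

For $z\in\mathbb R^n$ and $S\subseteq\mathcal V$, put $z(S)=\sum_{v\in S}z_v$. Thus $(Dx)(S)$ is the net flow out of $S$. The all-ones vector is $\mathbf 1$, and logarithms are natural.

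### B. Minimum-cost flow problem

Given a supply vector $y\in\mathbb R^n$, the problem is
$$\min_{x\ge0}\ w^Tx\quad\text{s.t.}\quad Dx=y. \tag{1}$$
The shortest path problem has $y_s=1$, $y_t=-1$ and all other entries zero. Problems with finite capacities and costs of either sign reduce to (1) by standard transformations [1, Sec. 2.4].

### C. Two tools

We use the area formula [14, Sec. 3.2]. Let $\Phi$ be a smooth map from a $d$-dimensional submanifold of Euclidean space to $\mathbb R^d$, with Jacobian $J_\Phi$. For a Borel subset $\Gamma$ of the submanifold and a Borel function $h\ge0$,
$$\int_\Gamma h\,J_\Phi\,dA=\int_{\mathbb R^d}\ \sum_{\theta\in\Gamma,\ \Phi(\theta)=z}h(\theta)\,dz, \tag{2}$$
where $dA$ is surface measure.

We also need the fact that subset sums occupy few scales. The following is a form of a lemma of Goemans, reported in [15]. A proof is included in Appendix A.

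**Lemma 1.** For every $y\in\mathbb R^n$, the set
$$\Sigma_y=\{\log|y(S)|:\ S\subseteq\mathcal V,\ y(S)\ne0\}$$
is covered by at most $2n$ intervals of length $\log(2n+1)$.

## III. Lasso formulation with vertex masses

### A. Formulation and KKT conditions

Give each vertex a *mass* $\mu_v>0$, and put $M=\operatorname{diag}(\mu)$. For $\lambda>0$ consider
$$\min_{x\ge0}\ \frac12\|M^{-1/2}(y-Dx)\|_2^2+\lambda\,w^Tx. \tag{3}$$
For an undirected graph with positive weights, combine opposite arcs into one signed variable and put $\beta=Wx$, where $W=\operatorname{diag}(w)$. Then (3) is the ordinary lasso with design $M^{-1/2}DW^{-1}$ and response $M^{-1/2}y$. The formulation in [2] has $M=I$.

Define the polyhedron of feasible *potentials*
$$K=\{u\in\mathbb R^n:\ u_a-u_b\le w_e\text{ for every arc }e=(a,b)\}.$$
An arc is *tight* if its inequality holds with equality. The KKT conditions say that $x\ge0$ solves (3) exactly when, for some $u$,
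$$y-Dx=\lambda Mu,\qquad u\in K,\qquad x_e>0\ \Rightarrow\ e\text{ is tight}. \tag{4}$$
These are also the optimality conditions of
$$\min_{u\in K}\ \frac\lambda2\,u^TMu-y^Tu. \tag{5}$$
Hence the potential $u(\lambda)$ and the residual $r(\lambda)=\lambda Mu(\lambda)$ are unique.

The potential is continuous in $\lambda$, $\mu$ and $y$, and remains so when the weights tend to $w$ from above. Indeed, the minimizers stay bounded because $0$ is feasible. The feasible sets contain $K$, and every limit point of the minimizers lies in $K$, so every limit point solves (5).

A *breakpoint* is a value $\lambda>0$ near which $r$ is not affine. Equivalently, $u$ is not affine in $1/\lambda$ there. Let $N$ be the number of breakpoints.

### B. Main results

**Theorem 2.** Fix a graph, weights $w\ge0$ and supplies $y\in\mathbb R^n$. Let the masses be independent, with values in $[1,2]$ and densities at most $\phi$. There is an absolute constant $C$ such that
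$$\mathbb E N\le C\phi^2\log^2(\phi n)\cdot
\begin{cases}
mn^6&\text{for undirected graphs},\\
m^2(m+n)n^4&\text{for directed graphs}.
\end{cases} \tag{6}$$
If $w$ and $y$ have integer entries of absolute value at most $U\ge1$, then also $\mathbb EN\le C\phi^2mn^3\log^2(\phi nU)$ in both cases.

**Theorem 3.** Let the masses be independent and uniform on $[1,2]$. Run LARS (Algorithm 1 below) with the symbolic tie-breaking of Appendix B. Its expected number of steps obeys (6) with $\phi=1$, and it returns an optimal solution of (1) or a certificate of infeasibility. With masses of $O(n\log n)$ random bits each and restarts, it gives a Las Vegas strongly polynomial algorithm for (1).

**Remark 4.** The masses preserve the connection with Dijkstra's algorithm. For the shortest path problem on a connected undirected graph with positive weights and distance $d$, the potential is
$$u_v=(R_s-d(s,v))_+-(R_t-d(t,v))_+,$$
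where the radii satisfy
$$\sum_v\mu_v(R_s-d(s,v))_+=\sum_v\mu_v(R_t-d(t,v))_+=1/\lambda.$$
This holds until $R_s+R_t=d(s,t)$, after which $u$ is constant. One checks (4) by sending all flow along shortest paths. The masses affect only the rates at which the two balls grow.

### C. Uniqueness of the solution

We first work under the following assumption, which is removed at the end of Section V.

**Assumption A1.** All weights are positive, no cycle has signed length zero, and $y(S)\ne0$ for every nonempty $S\subseteq\mathcal V$.

The last condition includes $S=\mathcal V$. This is harmless, because (3) is defined even when (1) is infeasible.

A cycle of tight arcs has signed length zero. Under A1 the tight arcs therefore form a forest, and (4) determines $x$ uniquely. Since $|x_e|\le\|y-\lambda Mu\|_1$ and the conditions (4) are closed, $x$ is continuous in $\lambda\mu$.

## IV. Solution path and LARS algorithm

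### A. Walls

Assume A1. The solution depends on $\lambda$ and $\mu$ only through
$$\nu_v=\lambda\mu_v,\qquad\theta_v=\log\nu_v.$$
The regularization path corresponds to the line $\theta=\log\mu+\sigma\mathbf 1$, where $\sigma=\log\lambda$. An arc is *active* if $x_e>0$, and *critical* if it is tight and $x_e=0$.

For a forest $F$, let $u^F(\theta)$ be the vector that makes all arcs of $F$ tight and satisfies
$$\sum_{v\in S}\nu_vu^F_v=y(S)\quad\text{for every component }S\text{ of }F. \tag{7}$$
Let $x^F$ be the unique vector supported on $F$ with $Dx^F=y-\lambda Mu^F$. If $F$ is the active set, then $(u,x)=(u^F,x^F)$. Differentiating (7), for $v$ in a component $S$, gives
$$\frac{\partial u^F_v}{\partial\theta_p}=
\begin{cases}-\nu_pu^F_p/\nu(S),&p\in S,\\0,&p\notin S.\end{cases} \tag{8}$$

A *pair* $(F,e)$ consists of a forest $F$ and an arc $e=(a,b)$ whose ends lie in different components $S_a,S_b$ of $F$. There are at most $P:=n^{2n}$ pairs. Define
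$$g_{F,e}(\theta)=u^F_a-u^F_b-w_e.$$
One unit of flow on $e$ lowers the potential on $S_a$ by $1/\nu(S_a)$ and raises it on $S_b$ by $1/\nu(S_b)$. Therefore
$$x_e^{F+e}=\frac{g_{F,e}}{1/\nu(S_a)+1/\nu(S_b)}. \tag{9}$$

The *wall* $\Gamma_{F,e}$ is the set of $\theta$ at which the active set is $F$ and $e$ is the only critical arc. Walls are disjoint Borel sets. By (7) and (8), increasing all $\theta_p$ in a component $S$ at unit rate shifts $u^F$ on $S$ at the nonzero rate $-y(S)/\nu(S)$, and leaves the other components fixed. Thus $\nabla g_{F,e}\ne0$, and $\Gamma_{F,e}$ lies in the smooth hypersurface $\{g_{F,e}=0\}$.

A *hit* is a point at which the line $\log\mu+\sigma\mathbf 1$ meets a wall.

**Lemma 5.** Under A1, the following holds for almost every $\mu$. Each wall is hit at most once. The active set is constant between hits, and at a hit of $\Gamma_{F,e}$ it changes from $F$ to $F+e$ or conversely. In particular, $N$ is at most the number of hits, which is at most $P$.

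*Proof.* Suppose $e$ and $e'$ are both critical at a point with active set $F$. Then $F+e+e'$ is a forest. The levels of the components of $F$ can be shifted independently, as just observed, so $\nabla g_{F,e}$ and $\nabla g_{F,e'}$ are everywhere linearly independent. Their common zero set has codimension two, and almost every line with direction $\mathbf 1$ avoids it.

Along the line, (7) gives
$$g_{F,e}=\frac1\lambda\left(\frac{y(S_a)}{\mu(S_a)}-\frac{y(S_b)}{\mu(S_b)}\right)+\text{a term independent of }\lambda. \tag{10}$$
The bracket is nonzero for almost every $\mu$. Then $g_{F,e}$ has at most one root and changes sign there.

Where no arc is critical, continuity makes the active set locally constant, so $r$ is locally affine. Near a hit the active set is $F$ or $F+e$. The first requires $g_{F,e}\le0$, and by (9) the second requires $g_{F,e}>0$. Each therefore occurs on exactly one side. ∎

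### B. LARS algorithm

For large $\lambda$ the active set is empty. By (9) and Lemma 5, the lasso version of LARS [5] takes the following form, and almost surely makes one change of active set per hit.

**Algorithm 1: LARS with random masses**

1. Draw $\mu$. Set $F=\emptyset$ and $\lambda=\infty$.
2. For each arc $e$ between two components of $F$, compute its joining time, the root of $g_{F,e}$ in (10).
3. For each $e\in F$, compute its leaving time, the root of $g_{F-e,e}$.
4. If none of these times lies in $(0,\lambda)$, return the value at $0$ of the affine function $x^F(\cdot)$.
5. Otherwise, replace $\lambda$ by the largest such time, add or remove the corresponding arc, and go to step 2.

Using subtree sums, an iteration takes $O(m+n)$ arithmetic operations.

## V. Counting the breakpoints

Let
$$\Sigma_w=\{\log w_e:\ e\text{ is tight for some }u\in K\},\qquad T=\log(16\phi nP^2).$$

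**Proposition 6.** Assume A1, and let the masses be as in Theorem 2. Suppose $\Sigma_y$ and $\Sigma_w$ are covered by $k_y$ and $k_w$ intervals, respectively, of length $\ell\ge\log(2n+1)$. Then the expected number of hits is at most
$$1+256\,\phi^2mn^2\,k_yk_w(k_y+k_w)\,\ell(\ell+2T). \tag{11}$$

There may be exponentially many walls. The proof shows that all the walls belonging to one arc can be mapped into Euclidean space in a few ways, with almost no overlap. We use three claims.

**(a) Reconstruction.** Fix an arc $e$, either of its ends $b$, and a vertex $p\ne b$. Call the other end $a$. Let $\Gamma(e,b,p)$ be the set of points of the walls $\Gamma_{F,e}$, over all $F$, at which $p\in S_a$, $u_p\ne0$ and $u_b\ne0$. Then a point of $\Gamma(e,b,p)$ is determined by $u_b$ and $(\theta_v)_{v\ne b,p}$.

**(b) Scales of $\lambda$.** Put
$$\psi(\sigma)=\min\{1,\ 2n^2\exp(-\operatorname{dist}(\sigma,\Sigma_y-\Sigma_w))\},$$
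where $\Sigma_y-\Sigma_w$ is the set of differences. If $\theta\in\Gamma_{F,e}$ and $\theta-\sigma\mathbf 1\in[0,\log2]^n$, then
$$|\mathbf 1^T\nabla g_{F,e}(\theta)|\le\psi(\sigma)\,\|\nabla g_{F,e}(\theta)\|_1.$$

**(c) Scales of the potential.** Let $I(\sigma)$ be the set of reals within distance $T$ of $\Sigma_w\cup(\Sigma_y-\sigma)$. Call a hit at parameter $\sigma$ *regular* if both ends $b$ of its critical arc satisfy $u_b\neq0$ and $\log|u_b|\in I(\sigma)$. With probability at least $1-1/P$, all hits are regular.

*Proof of (a).* Let $\theta,\theta'\in\Gamma(e,b,p)$ have the same stated data. Denote their solutions by $(u,x)$ and $(u',x')$, and put $\delta=u-u'$. We have $\delta_b=0$, and also $\delta_a=0$ because $e$ is tight in both solutions. For every arc $(i,j)$, (4) gives
$$x_{ij}>0\Rightarrow\delta_i\ge\delta_j,\qquad x'_{ij}>0\Rightarrow\delta_i\le\delta_j. \tag{12}$$
For $X\subseteq\mathcal V\setminus\{b,p\}$, the vectors $\nu$ and $\nu'$ agree on $X$, so
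$$\sum_{v\in X}\nu_v\delta_v=(Dx')(X)-(Dx)(X). \tag{13}$$

By symmetry assume $\delta_p\ge0$, and take $X=\{v:\delta_v<0\}$. By (12), $x$ vanishes on arcs leaving $X$ and $x'$ vanishes on arcs entering $X$. The right side of (13) is therefore nonnegative, which forces $X=\emptyset$. Hence $\delta\ge0$.

Suppose that $\delta_p>0$. Let $F$ be the active forest at $\theta$, and now take $X=\{v\in S_a:\delta_v=0\}$. This set contains $a$ and contains neither $p$ nor $b$.

- Since $S_a$ is connected, some arc of $F$ joins $X$ and $S_a\setminus X$. By (12), every such arc enters $X$. Thus $(Dx)(X)<0$.
- Suppose an arc $(i,j)$ enters $X$ and has $x'_{ij}>0$. By (12), $\delta_i=\delta_j=0$. Hence $i\notin S_a$, and the arc is tight for $u$ as well as for $u'$. It is therefore critical at $\theta$, so it equals $e$. This is impossible because $x'_e=0$. Thus $(Dx')(X)\ge0$.

The right side of (13) is now positive and the left side is zero, a contradiction.

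So $\delta_p=0$. Exchanging the two solutions in the first argument gives $\delta\le0$, and hence $u=u'$. The tight arcs coincide, and so do the active forests. Since $u_p,u_b\ne0$, equation (7) for $S_a$ gives $\nu_p=\nu'_p$, and for $S_b$ it gives $\nu_b=\nu'_b$. ∎

*Proof of (b).* Write $g=g_{F,e}$ and $\lambda=\exp\sigma$, so that $\lambda\le\nu_v\le2\lambda$. Let $Y=\max(|y(S_a)|,|y(S_b)|)$, and let $\omega$ be the largest weight in the tree of $F+e$ on $S_a\cup S_b$. By (7) and (8),
$$|\mathbf 1^T\nabla g|=\left|\frac{y(S_a)}{\nu(S_a)}-\frac{y(S_b)}{\nu(S_b)}\right|.$$
This is at most $2Y/\lambda$. It is also a difference of two weighted averages of $u$ on a tight tree, so it is at most $n\omega$. Hence $|\mathbf 1^T\nabla g|\le n\min(\omega,Y/\lambda)$.

On the other hand,
$$\|\nabla g\|_1\ge\frac1{2n\lambda}\sum_{p\in S_a\cup S_b}\nu_p|u_p|\ge\frac1{2n}\max(\omega,Y/\lambda).$$
Here the sum is at least $Y$ by (7), and at least $\lambda\omega$ by considering the two ends of the heaviest arc. The ratio of the two estimates is $2n^2\exp(-|\sigma-\log Y+\log\omega|)$. The inequality $|\mathbf 1^T\nabla g|\le\|\nabla g\|_1$ always holds. ∎

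*Proof of (c).* Fix a pair $(F,e)$ and an end $b$ of $e$. Name the two components joined by $e$ as $S_1,S_2$, with $|y(S_1)|\ge|y(S_2)|$. On the wall, the differences $h_v=u_v-u_b$ for $v\in S_1\cup S_2$ are signed path lengths in $F+e$. They do not depend on $\mu$ or $\lambda$. Put
$$H_i=\sum_{v\in S_i}\mu_vh_v,\qquad R=\max_{v\in S_2}|h_v|,\qquad L(\mu)=y(S_1)H_2-y(S_2)H_1.$$
The linear form $L$ has deterministic coefficients, one of which has absolute value $|y(S_1)|R$. Set $\eta=1/(4\phi P^2)$. Conditioning on the other masses shows that
$$|L(\mu)|\ge\eta\,|y(S_1)|R \tag{14}$$
fails with probability at most $2\eta\phi$. By a union bound, (14) holds for all of the at most $2P$ choices of $(F,e,b)$ with probability at least $1-1/P$. Assume that it does.

At a hit of this wall, (7) reads
$$\mu(S_i)u_b+H_i=y(S_i)/\lambda,\qquad i=1,2. \tag{15}$$
Put $Z=|y(S_2)|/\lambda$. Since $1\le\mu(S_2)\le2n$, the equation for $i=2$ gives
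$$Z/(2n)-R\le|u_b|\le Z+R.$$
If $Z\ge4nR$, then $Z/(4n)\le|u_b|\le2Z$. In this case $\log|u_b|$ is within $T$ of $\log Z\in\Sigma_y-\sigma$.

If $Z<4nR$, then $R>0$ and $|u_b|\le5nR$. Eliminating $\lambda$ from (15) gives
$$u_b\bigl(y(S_2)\mu(S_1)-y(S_1)\mu(S_2)\bigr)=L(\mu).$$
The bracket has absolute value at most $2n|y(S_1)|$, so (14) gives $|u_b|\ge\eta R/(2n)$. Let $\omega$ be the largest weight in the subtree of $F+e$ on $S_2\cup\{b\}$. Then $\omega/2\le R\le n\omega$, and therefore
$$\frac{\eta}{4n}\,\omega\le|u_b|\le5n^2\omega.$$
Since $T=\log(4n/\eta)\ge\log(5n^2)$, the number $\log|u_b|$ is within $T$ of $\log\omega\in\Sigma_w$. ∎

*Proof of Proposition 6.* By (c) and Lemma 5, hits that are not regular contribute at most $1$ to the expectation.

Let $f=\prod_vf_v$ be the density of $\log\mu$. Each $f_v$ is supported in $[0,\log2]$ and is at most $2\phi$. Apply (2) to the map $(\sigma,\theta)\mapsto\theta-\sigma\mathbf 1$ on $\mathbb R\times\Gamma_{F,e}$. With $g=g_{F,e}$, its Jacobian is $|\mathbf 1^T\nabla g|/\|\nabla g\|_2$. The expected number of regular hits is thus
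$$\sum_{(F,e)}\int_{\mathbb R}\int_{\Gamma_{F,e}}\chi(\sigma,\theta)\,f(\theta-\sigma\mathbf 1)\,\frac{|\mathbf 1^T\nabla g|}{\|\nabla g\|_2}\,dA\,d\sigma, \tag{16}$$
where $\chi$ is the indicator of regularity.

Apply (b) and expand $\|\nabla g\|_1=\sum_p|\partial_pg|$. By (8), the term for $p$ vanishes unless $u_p\ne0$ and $p$ lies in the component of one end of $e$. Call the other end $b$. Regularity gives $u_b\ne0$. Hence (16) is at most
$$\int_{\mathbb R}\psi(\sigma)\sum_{e,b,p}B_{e,b,p}(\sigma)\,d\sigma,
\qquad
B_{e,b,p}(\sigma)=\int_{\Gamma(e,b,p)}\chi\,f(\theta-\sigma\mathbf 1)\,\frac{|\partial_pg|}{\|\nabla g\|_2}\,dA,$$
where $g$ is the function belonging to the wall that contains $\theta$.

On $\Gamma(e,b,p)$ consider
$$\Phi(\theta)=\bigl((\theta_v)_{v\ne b,p},\ \log|u_b|\bigr)\in\mathbb R^{n-1}.$$
By (a), this map is at most two-to-one, with at most one preimage for each sign of $u_b$.

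We compute its Jacobian on each wall. Since $\partial_pg\ne0$, the variables $(\theta_v)_{v\ne p}$ are local coordinates, and the projection onto them has Jacobian $|\partial_pg|/\|\nabla g\|_2$. By (8), $u_b^F$ does not depend on $\theta_p$, and $\partial_b\log|u^F_b|=-\nu_b/\nu(S_b)$. Consequently
$$J_\Phi=\frac{\nu_b}{\nu(S_b)}\cdot\frac{|\partial_pg|}{\|\nabla g\|_2}. \tag{17}$$

Wherever the integrand of $B_{e,b,p}$ is nonzero, we have $\nu(S_b)/\nu_b\le2n$ and $\log|u_b|\in I(\sigma)$. We also have
$$f(\theta-\sigma\mathbf 1)\le(2\phi)^2\prod_{v\ne b,p}f_v(\theta_v-\sigma).$$
Apply (2) to $\Phi$ on each wall and sum over the walls. The remaining densities integrate to one, so
$$B_{e,b,p}(\sigma)\le2\cdot2n\cdot(2\phi)^2\,|I(\sigma)|,$$
where $|I(\sigma)|$ is Lebesgue measure. There are at most $2mn$ triples $(e,b,p)$. Thus (16) is at most
$$32\,\phi^2mn^2\int_{\mathbb R}\psi(\sigma)\,|I(\sigma)|\,d\sigma.$$

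Finally, $|I(\sigma)|\le(k_y+k_w)(\ell+2T)$. The set $\Sigma_y-\Sigma_w$ is covered by $k_yk_w$ intervals of length $2\ell$, so
$$\int_{\mathbb R}\psi\le k_yk_w\bigl(2\ell+2\log(2n^2)+2\bigr)\le8k_yk_w\ell.$$
This proves (11). ∎

*Proof of Theorem 2.* First assume A1. By Lemma 1 we may take $\ell=\log(2n+1)$ and $k_y=2n$. Also $T=O(n\log(\phi n))$. For a directed graph take $k_w=m$.

For an undirected graph we may take $k_w=n$. To see this, fix a minimum spanning forest. Given an edge $e$, let $e^*$ be the heaviest edge on the forest path between its ends. Minimality gives $w_{e^*}\le w_e$. If $e$ is tight for some feasible potential, then $w_e$ is at most the length of that path, so $w_e\le nw_{e^*}$.

Proposition 6 now gives (6) under A1, both for $N$ and for the number of hits.

For arbitrary data, choose $(y^j,w^j)\to(y,w)$ satisfying A1, with $w^j\ge w$. In the undirected case keep opposite weights equal. For each $\mu$, the residuals $r^j$ converge pointwise to $r$.

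Given finitely many breakpoints of $r$, surround them by disjoint intervals. In each interval choose three parameter values at which the graph of $r$ is not collinear. The same is true of $r^j$ for large $j$, so $r^j$ has a breakpoint in each interval. Hence $N\le\liminf_jN^j$, and Fatou's lemma gives (6).

For integer data, use the approximations $y+\varepsilon\mathbf 1$ and $w_e+\varepsilon\zeta_e$, with fixed generic $\zeta_e\in[1,2]$. They satisfy A1 for small $\varepsilon>0$. Their nonempty subset sums have absolute values in $[\varepsilon,n\varepsilon]\cup[1/2,2nU]$, and their weights lie in $[\varepsilon,2\varepsilon]\cup[1,2U]$. Apply (11) with $k_y=k_w=2$ and $\ell=\log(4nU)$, and pass to the limit as before. ∎

Theorem 3 is deduced in Appendix B.

## VI. Fixed masses and grounded graphs

When $y(\mathcal V)=0$, one equation in $Dx=y$ is redundant, and it is customary to delete it. In (3), deleting a row pins the potential of that vertex to zero. The component of the pinned vertex then no longer responds to the masses, and (17) fails. The next theorem shows that the conclusion fails too.

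**Theorem 7.** Let $k\ge1$.

1. For every positive mass vector on $2k+4$ vertices, there are a connected undirected graph with positive weights and a supply vector with $y(\mathcal V)=0$ for which $N\ge2^k-1$.
2. There is such a graph and supply vector on $2k+3$ vertices for which, after one specified row is deleted from (3), $N\ge2^k-1$ for every choice of masses in $[1,2]$.

Exponential examples for parametric flows are due to Zadeh [16] and Carstensen [17]. We give a self-contained example of that kind and then embed it in the lasso path.

### A. A parametric flow problem

Put $c_0=0$ and $c_{j+1}=c_j+2-2^{-j-1}$. The graph $\mathcal H$ has vertices $p_j,q_j$ for $0\le j\le k$, and the following edges:

- $p_0q_0$, of weight $1$;
- $p_jp_{j+1}$ and $q_jq_{j+1}$, of weight $1$, for $j<k$;
- $p_jq_{j+1}$ and $q_jp_{j+1}$, of weight $1+c_j$, for $j<k$.

Write $d_j=u_{p_j}-u_{q_j}$. Over the feasible potentials of $\mathcal H$, consider
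$$\max\ \tau d_0+\sum_{j=1}^k3^{-j}d_j. \tag{18}$$
Feasibility implies $|d_0|\le1$ and
$$u_{p_{j+1}}\le1+\min(u_{p_j},u_{q_j}+c_j),\qquad u_{q_{j+1}}\ge-1+\max(u_{q_j},u_{p_j}-c_j).$$
Subtracting gives
$$d_{j+1}\le\Lambda_j(d_j):=2+c_j-|d_j-c_j|.$$
If $|d_j|\le2+c_j$, taking equality in both bounds satisfies all constraints between the two layers.

The tent map $\Lambda_j$ sends each half of $I_j=[c_j-2^{-j},c_j+2^{-j}]$ onto $I_{j+1}$. Thus, for each $d_0\in[-1,1]$, the sequence $d^*_0=d_0$, $d^*_{j+1}=\Lambda_j(d^*_j)$ is attainable.

It is the only optimal sequence for that $d_0$. For any feasible sequence, put $\Delta_j=\Lambda_{j-1}(d_{j-1})-d_j\ge0$. The tent maps are 1-Lipschitz, so $d_j-d^*_j\le\sum_{i<j}\Delta_i-\Delta_j$. Hence
$$\sum_{j=1}^k3^{-j}(d_j-d^*_j)\le-\frac12\sum_{j=1}^k3^{-j}\Delta_j.$$

The function $\Psi(d_0)=\sum_{j\ge1}3^{-j}d^*_j$ is therefore the value function of a linear program, and is concave. Put $z_i=-1+i2^{1-k}$ for $0\le i\le2^k$. Between consecutive $z_i$, every $d^*_j$ has slope $\pm1$ as a function of $d_0$. The slope of $d^*_k$ changes sign at each interior $z_i$. Different sign patterns give different sums $\sum_j\pm3^{-j}$, all in $(-\frac12,\frac12)$, so $\Psi$ has a kink at each interior $z_i$.

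It follows that there are $-\frac12=\tau_0<\dots<\tau_{2^k}=\frac12$ such that every optimum of (18) at $\tau_i$ has $d_0=z_i$. Along this sequence, $d_k$ alternates between the two ends of $I_k$.

### B. Proof of Theorem 7

*Part 1.* Multiply the weights of $\mathcal H$ by $\varepsilon>0$. Join a new vertex $s$ to $p_0$ with weight $1/\mu_s$, and a new vertex $t$ to $q_0$ with weight $1/\mu_t$. Set
$$y_s=-y_t=3,\qquad y_{p_0}=-y_{q_0}=-1,\qquad y_{p_j}=-y_{q_j}=3^{-j}\quad(j\ge1).$$

Fix $\lambda\in(1,3)$. At $\varepsilon=0$, conditions (4) hold with $u_s=1/\mu_s$, $u_t=-1/\mu_t$ and $u=0$ on $\mathcal H$. The two new edges carry flow $3-\lambda$. By continuity of the potential, as $\varepsilon\to0$ the vector of net outflows along edges of $\mathcal H$ tends to the objective vector of (18) with $\tau=2-\lambda$.

By complementary slackness, the restriction of $(u-u_{q_0}\mathbf 1)/\varepsilon$ to $\mathcal H$ maximizes the inner product with this outflow vector over the feasible potentials of $\mathcal H$. Those that vanish at $q_0$ form a compact set. Every limit point of the rescaled potential therefore solves (18).

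For small $\varepsilon$, the difference $u_{p_k}-u_{q_k}$ thus alternately rises and falls along the $2^k+1$ values $\lambda_i=2-\tau_i$. It is affine in $1/\lambda$ between breakpoints, so $N\ge2^k-1$.

*Part 2.* Omit $t$, give $sp_0$ weight $1$, set $y_{q_0}=-2$, and delete the row of $q_0$. The KKT conditions are now (4), with the equation at $q_0$ replaced by $u_{q_0}=0$. Hence $u=O(\varepsilon)$ on $\mathcal H$, uniformly in the masses.

At $\lambda_i=(2-\tau_i)/\mu_s$ we have $y_s/(\lambda_i\mu_s)\ge6/5$, so $u_s=u_{p_0}+1$ for small $\varepsilon$. The flow from $s$ to $p_0$ is then $1+\tau_i+O(\varepsilon)$. The outflow vector on $\mathcal H$ tends to the objective vector of (18) at $\tau_i$, uniformly over masses in $[1,2]$. The argument of part 1 applies with a single $\varepsilon$ for all of them. ∎

## VII. Conclusion

After one random rescaling of the rows, LARS solves every instance of (1) in an expected number of steps that is polynomial in the size of the graph. For one source and one sink it still grows the two balls of the bi-directional Dijkstra algorithm. The proof uses a maximum principle for potentials and the freedom of every active component to shift, and Theorem 7 shows that the latter cannot be dropped. We do not claim that the exponents in (6) are sharp. The true order of the expected number of steps remains open.

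## Appendix

### A. Proof of Lemma 1

Cover $\Sigma_y$ greedily from the top by intervals of length $\log(2n+1)$. If $2n$ or more are used, there are sets $S_1,\dots,S_{2n}$ with $|y(S_i)|>(2n+1)|y(S_{i+1})|>0$.

Form all combinations of their indicator vectors with coefficients in $\{0,\dots,2n\}$. There are $(2n+1)^{2n}$ choices of coefficients, and at most $(4n^2+1)^n$ resulting vectors. Two choices therefore give the same vector. Hence $\sum_i\alpha_iy(S_i)=0$ for some integers $|\alpha_i|\le2n$, not all zero. At the first index with $\alpha_i\ne0$,
$$|y(S_i)|\le2n\sum_{j>i}|y(S_j)|<2n\,|y(S_i)|\sum_{l\ge1}(2n+1)^{-l}=|y(S_i)|,$$
a contradiction. ∎

### B. Proof of Theorem 3

*Tie-breaking.* Replace $y_v$ by $y_v+\varepsilon^v$ and the $j$th weight by $w_j+\varepsilon^{n+j}$, where $\varepsilon$ is a positive infinitesimal. In an undirected graph, both arcs of an edge receive the same perturbation. These data satisfy A1 for every sufficiently small real $\varepsilon>0$.

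Each comparison in Algorithm 1 is decided by the signs of polynomials in $\varepsilon$ of degree $O(m+n)$, and hence by their lowest nonzero coefficients. This takes polynomially many operations. For fixed $\mu$ only finitely many such polynomials can occur, so the symbolic run agrees with the run at $\varepsilon=1/j$ for all large $j$. Almost every $\mu$ satisfies Lemma 5 for all these $j$. The bound on hits in Section V and Fatou's lemma give the claimed expected number of steps.

*Exactness.* Let $F$ be the final forest. For each small $\varepsilon$, we have
$$x^F(\lambda)\ge0\quad\text{and}\quad u^F(\lambda)\in K\quad\text{for all sufficiently small }\lambda>0. \tag{19}$$
Put $x^0=x^F(0)$ and $\pi=\lim_{\lambda\to0}\lambda u^F(\lambda)$. On each component $S$ of $F$, the vector $\pi$ equals $y(S)/\mu(S)$. From (19),
$$x^0\ge0,\qquad D^T\pi\le0,\qquad y-Dx^0=M\pi.$$
These relations persist at $\varepsilon=0$, where we now evaluate them. Since $\pi$ is constant on components, $\pi^TDx^0=0$, and so $y^T\pi=\pi^TM\pi$.

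If $\pi\ne0$, then $y^T\pi>0$ and $D^T\pi\le0$ certify that (1) is infeasible.

If $\pi=0$, then $x^0$ is feasible. The weight vectors for which some feasible potential makes $F$ tight form a projection of a polyhedron, which is closed. Such a potential therefore exists for the unperturbed weights, and $x^0$ is optimal by complementary slackness.

*Finite randomness.* Multiply (10) by $\mu(S_a)\mu(S_b)$. Its two coefficients become polynomials in $\mu$ of degrees at most one and two. Comparing two roots involves a polynomial of degree at most three. After expansion in $\varepsilon$, the entire symbolic run is therefore determined by the signs of $n^{O(n)}$ polynomials in $\mu$ of degree at most three.

Round the uniform masses down to multiples of $2^{-B}$, one coordinate at a time. With the other coordinates fixed, a given polynomial either vanishes identically or has at most three roots. Its sign can change only if the coordinate falls in a half-open grid cell that contains a root. The total probability that its sign changes is thus at most $3n2^{-B}$. For a suitable $B=O(n\log n)$, the rounded and unrounded runs agree with probability at least $3/4$.

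Stop a run when it exceeds four times the bound on the expected number of steps, or when a tie remains. Accept its output only if the final forest satisfies (19), which can be checked symbolically. Otherwise, draw new masses. By Markov's inequality, each trial succeeds with probability at least $1/2$. Every accepted output is correct by the argument above.

All numbers are recomputed from the input, the masses and the current forest. For rational input they consequently have polynomial encoding length. The expected number of arithmetic operations is polynomial in $m$ and $n$. ∎
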